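# An elementary comparison proof of the Tracy–Widom limit for elliptical sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the sample covariance matrix of $N$ independent elliptically distributed vectors in $\mathbb R^M$, where $M/N\to\phi_0\in(0,\infty)$. Wen, Xie, Yu and Zhou showed that, under a weak fourth moment condition on the radius, its largest eigenvalue has the same Tracy–Widom limit as for Gaussian data. We give a short proof of this theorem. We show that replacing all radii by a constant moves the largest eigenvalue by $o_{\mathbb P}(N^{-1}\log^3N)$, for every population covariance matrix of bounded norm. The comparison uses concentration on the sphere, the Sherman–Morrison formula and one fourth moment computation. It needs no local law, eigenvalue rigidity or Green function comparison.

## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_N$ be independent centered observations in $\mathbb R^M$, and let $X=(\mathbf x_1,\dots,\mathbf x_N)$. We absorb the factor $N^{-1/2}$ into the data, so that the sample covariance matrix is $\mathcal W=XX^*$. Its largest eigenvalue $\lambda_1$ is a basic statistic in principal component analysis and signal detection. For Gaussian data with $M$ comparable to $N$, it has Tracy–Widom fluctuations on the scale $N^{-2/3}$. This is due to Johnstone [7] for the identity covariance and to Lee and Schnelli [8] for a general subcritical covariance $\Sigma$.

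This article concerns elliptical data,
$$
\mathbf x_i=\xi_i\Sigma^{1/2}\mathbf u_i, \tag{1.1}
$$
where the direction $\mathbf u_i$ is uniform on the unit sphere $\mathbb S^{M-1}$ and the radius $\xi_i\ge0$ is independent of it. Gaussian data correspond to $N\xi_i^2\sim\chi_M^2$. The main theorem of Wen, Xie, Yu and Zhou [17] can be summarized as follows.

**Claim 1.** *If $\Sigma$ is subcritical and the tails of $(N\xi_i^2-M)/\sqrt M$ are $o(s^{-2})$, then the rescaled $\lambda_1$ has the same limit as for Gaussian data.*

The proof in [17] establishes a local law by fluctuation averaging and deduces eigenvalue rigidity. It then carries out several Green function comparisons and treats the large radii separately, following [9, 5]. Ding and Xie [4] use a local law and Green function comparison for bounded radii that do not concentrate.

Three recent papers prove Tracy–Widom limits for much more general vectors whose quadratic forms concentrate. Chen and Lyu [3] use the three-step dynamical method. Ma, Fan and Misiakiewicz [10] verify loop equations. Ma, Yu and Zhou [11] allow larger fluctuations of the norms by centering at a random edge. All three rest on optimal local laws. For the model (1.1), they also require stronger concentration of the radius than Claim 1 does.

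Our contribution is a direct reduction of Claim 1 to the Gaussian case. We keep the directions fixed, as in [17], and compare $\mathcal W$ with the matrix $S$ whose radii are constant. The main step is a bound on the quadratic forms of $(z-S)^{-1}$ at a real point $z$ just above the *actual* largest eigenvalue of $S$. At such a point, positivity replaces the local law, and there is no need to know where that eigenvalue lies. The Gaussian theorem of [8] enters only at the end, to identify the limit. The Gaussian case is an input to [17] as well.

Several ingredients are borrowed. Real resolvents above the spectrum, combined with rank-one updates, come from the barrier method of Batson, Spielman and Srivastava [1], which was applied to covariance matrices in [14, 2]. Removing one column to concentrate a quadratic form is classical [12]. Controlling a random reweighting through leverage scores is the idea behind [13]. Measuring a perturbation against the square root of a resolvent is a device of relative perturbation theory; see [6, 16]. We are not aware of an earlier use of these tools to prove Claim 1.

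Section 2 gives the conditions and Section 3 the results. Section 4 collects auxiliary facts, whose short proofs are in the Appendix. Section 5 proves the resolvent bound, and Section 6 proves the theorems.

## 2. Notation and basic conditions

All matrices are real. We write $A^*$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $A\preceq B$ if $B-A$ is positive semidefinite. Scalars are identified with multiples of the identity. The letter $C$ denotes a constant independent of $N$ that may change between occurrences. Estimates are asserted for all sufficiently large $N$.

Let $\Sigma\neq0$ be a deterministic positive semidefinite matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_M$. Let $U=(\mathbf u_1,\dots,\mathbf u_N)$ have independent columns uniform on $\mathbb S^{M-1}$. Both $\Sigma$ and the laws of the radii may depend on $N$.

**Condition 2.1.** The ratio $\phi:=M/N$ tends to $\phi_0\in(0,\infty)$.

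**Condition 2.2.** The radii $\xi_1,\dots,\xi_N\ge0$ are independent of each other and of $U$, and $\mathbb E\xi_i^2=\phi$. Moreover, whenever $s_N\to\infty$,
$$
s_N^2\max_i\mathbb P\big(|N\xi_i^2-M|\ge\sqrt M s_N\big)\to0. \tag{2.1}
$$

**Remark 2.3.** This is Condition 2.7 of [17]. There it is displayed as an iterated limit $\lim_{s\to\infty}\limsup_{N\to\infty}$, followed by the stipulation that $s$ may diverge with $N$, and the proof uses it in that way. Formula (2.1) incorporates the stipulation, without which the theorem is false.

To see this, take $M=N$ and $\Sigma=I$, so that the spectral edge is $4$. Let $\xi_i^2$ equal $5$ with probability $p$ and $(1-5p)/(1-p)$ otherwise. Since $\lambda_1\ge\max_i\xi_i^2$, we have $\mathbb P(\lambda_1\ge5)\ge1-(1-p)^N$. For $p=N^{-3/4}$, the tail probability tends to zero for every fixed $s>0$, and yet $\mathbb P(\lambda_1\ge5)\to1$. The choice $p=1/(N\log N)$ does satisfy (2.1), and shows that no polynomial rate of convergence can hold under Condition 2.2 alone.

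Let $\mathbf c\in(0,\sigma_1^{-1})$ be the solution of
$$
\frac1N\sum_{j=1}^M\Big(\frac{\sigma_j\mathbf c}{1-\sigma_j\mathbf c}\Big)^2=1,
$$
and put
$$
\lambda_+=\frac1{\mathbf c}+\frac1N\sum_{j=1}^M\frac{\sigma_j}{1-\sigma_j\mathbf c},
\qquad
\frac1{\gamma^3}=\frac1{\mathbf c^3}+\frac1N\sum_{j=1}^M\Big(\frac{\sigma_j}{1-\sigma_j\mathbf c}\Big)^3 .
$$
In particular $\gamma\sigma_1\le\mathbf c\sigma_1<1$. The assumptions of [17] on $\Sigma$ amount to the following.

**Condition 2.4.** We have $\liminf\sigma_M>0$, $\limsup\sigma_1<\infty$ and $\limsup\sigma_1\mathbf c<1$.

Set
$$
\mathbf y_i=\sqrt\phi\,\Sigma^{1/2}\mathbf u_i,\qquad w_i=\xi_i^2/\phi-1,\qquad S=\sum_{i=1}^N\mathbf y_i\mathbf y_i^* .
$$
Then $w_i\ge-1$, $\mathbb Ew_i=0$, $N\xi_i^2-M=Mw_i$, and
$$
\mathcal W=S+\sum_{i=1}^Nw_i\mathbf y_i\mathbf y_i^*. \tag{2.2}
$$

Let $\widetilde{\mathcal W}$ be built from the same $U$ and from independent radii with $N\tilde\xi_i^2\sim\chi_M^2$. The corresponding data are independent $\mathcal N(0,\Sigma/N)$ vectors. These radii satisfy Condition 2.2 by Markov's inequality, because
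$$
\mathbb E(\chi_M^2-M)^4=12M^2+48M\le60M^2. \tag{2.3}
$$
The eigenvalues of $\mathcal W$, $\widetilde{\mathcal W}$ and $S$, in decreasing order, are denoted by $\lambda_k$, $\tilde\lambda_k$ and $\mu_k$. Throughout,
$$
\eta:=N^{-1}\log^3N .
$$

## 3. Main results

### 3.1. Comparison with constant radii

**Theorem 3.1 (Eigenvalue comparison).** *Under Conditions 2.1 and 2.2,*
$$
\Delta:=\max_{1\le k\le M}\frac{|\lambda_k-\mu_k|}{\mu_1-\mu_k+\sigma_1\eta}\longrightarrow0\quad\text{in probability.}
$$
*In particular, $\lambda_1-\mu_1=o_{\mathbb P}(\sigma_1N^{-1}\log^3N)$.*

Condition 2.4 is not needed here, so $\Sigma$ may be singular or have spikes of any strength.

### 3.2. Edge universality

The next two statements are Theorem 3.6 of [17] and its corollary. We write the first as a difference of probabilities, since $\gamma$ need not converge.

**Theorem 3.2 (Edge universality).** *Under Conditions 2.1, 2.2 and 2.4,*
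$$
\sup_{s\in\mathbb R}\Big|\mathbb P\big(N^{2/3}(\lambda_1-\lambda_+)\le s\big)-\mathbb P\big(N^{2/3}(\tilde\lambda_1-\lambda_+)\le s\big)\Big|\to0 .
$$

**Corollary 3.3 (Tracy–Widom law).** *Under the same conditions, for every $s\in\mathbb R$,*
$$
\mathbb P\big(\gamma N^{2/3}(\lambda_1-\lambda_+)\le s\big)\to F_1(s),
$$
*where $F_1$ is the type-1 Tracy–Widom distribution function.*

The extension to the $k$ largest eigenvalues is given in Remark 6.1.

### 3.3. Sketch of the proof

Normalize $\sigma_1=1$. Take a real $z$ at distance about $\eta$ above $\mu_1$, and let $R=(z-S)^{-1}$. It suffices to show that
$$
R^{1/2}(\mathcal W-S)R^{1/2}=\sum_iw_i\,(R^{1/2}\mathbf y_i)(R^{1/2}\mathbf y_i)^*
$$
has small norm. Given $U$, this is a sum of independent centered matrices. A fourth moment bound shows that it is small if the numbers $b_i=\mathbf y_i^*R\mathbf y_i$ are bounded.

To bound them, we remove one column and find that every ratio $b_i/(1+b_i)$ is close to the same number $\tau=N^{-1}\operatorname{Tr}\Sigma R$. These ratios are less than $1$, so $\tau$ is bounded. The average of the $b_i$ is at most a constant times $\tau$, so one ratio stays away from $1$. As the ratios are close to each other, all of them stay away from $1$.

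## 4. Preliminary results

We first state the Gaussian case.

**Theorem 4.1** (Lee and Schnelli [8, Corollary 2.7]). *Under Conditions 2.1 and 2.4, $\gamma N^{2/3}(\tilde\lambda_1-\lambda_+)$ converges in distribution to the continuous law $F_1$.*

The following three lemmas are routine and are proved in the Appendix.

**Lemma 4.2.** *(i) There is an absolute constant $c_0>0$ such that, for $\mathbf u$ uniform on $\mathbb S^{M-1}$, every deterministic nonzero $B\succeq0$ and every $\delta>0$,*
$$
\mathbb P\Big(\big|\sqrt{\mathbf u^*B\mathbf u}-\sqrt{M^{-1}\operatorname{Tr}B}\big|>\delta\Big)\le2\exp\big(-c_0M\delta^2/\|B\|\big).
$$

*(ii) Under Condition 2.1, there is a constant $K$ such that $\mathbb P(\phi\|UU^*\|\le K)\to1$.*

**Lemma 4.3.** *Assume Conditions 2.1 and 2.2, and let $w_i'=\min(w_i,1)$. Then $\mathbb P(w_i=w_i'\text{ for all }i)\to1$, and*
$$
\max_i|\mathbb Ew_i'|\le\frac CN,\qquad
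\max_i\mathbb E(w_i')^2\le\frac{C\log N}N,\qquad
\sum_i\mathbb E(w_i')^4\to0 .
$$

**Lemma 4.4.** *Let $\mathbf a_1,\dots,\mathbf a_N$ be deterministic vectors with $\|\mathbf a_i\|^2\le L$, and let $A=\sum_i\mathbf a_i\mathbf a_i^*$. If $v_1,\dots,v_N$ are bounded, independent and centered, with $\mathbb Ev_i^2\le\alpha$, then*
$$
\mathbb E\Big\|\sum_iv_i\mathbf a_i\mathbf a_i^*\Big\|^4\le L^4\sum_i\mathbb Ev_i^4+3L^3\alpha^2N\|A\| .
$$

## 5. Proof of the resolvent bound

In this section $\sigma_1=1$. Let $z$ be the smallest multiple of $\eta$ that is at least $\mu_1+\eta$, and put
$$
R=(z-S)^{-1},\qquad b_i=\mathbf y_i^*R\mathbf y_i .
$$
These quantities depend only on $U$, and
$$
\eta\le z-\mu_1<2\eta,\qquad 0\preceq R\preceq\eta^{-1}. \tag{5.1}
$$

**Proposition 5.1.** *Assume Condition 2.1, and let $K$ be as in Lemma 4.2. There is an event $\Omega$, determined by $U$, such that $\mathbb P(\Omega)\to1$ and, on $\Omega$,*
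$$
\mu_1\le K,\qquad \max_ib_i\le L:=1+8K .
$$

*Proof.* Fix $\delta=1/(8+32K)$ and write $S_i=S-\mathbf y_i\mathbf y_i^*$.

*Step 1: the event.* Fix an index $i$ and a deterministic point $t\in\eta\mathbb Z\cap(0,K+2]$. Let $\mathcal B_{i,t}$ be the event that $\|S_i\|\le t-\eta$ and
$$
\Big|\sqrt{\mathbf y_i^*(t-S_i)^{-1}\mathbf y_i}-\sqrt{N^{-1}\operatorname{Tr}\Sigma(t-S_i)^{-1}}\Big|>\frac\delta2 .
$$
Condition on $S_i$, which is independent of $\mathbf u_i$. If $\|S_i\|\le t-\eta$, the matrix $B=\phi\Sigma^{1/2}(t-S_i)^{-1}\Sigma^{1/2}$ satisfies $0\preceq B\preceq\phi/\eta$. Lemma 4.2(i) therefore gives
$$
\mathbb P(\mathcal B_{i,t})\le2\exp(-c_0\delta^2N\eta/4)=2\exp\big(-c_0\delta^2(\log N)^3/4\big).
$$
Let $\Omega$ be the event that $\phi\|UU^*\|\le K$ and no $\mathcal B_{i,t}$ occurs. There are $O(N^2)$ pairs $(i,t)$, so $\mathbb P(\Omega)\to1$.

The rest of the proof is deterministic and takes place on $\Omega$. There,
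$$
S=\phi\Sigma^{1/2}UU^*\Sigma^{1/2}\preceq K\Sigma . \tag{5.2}
$$
Hence $\mu_1\le K$, and $z$ is one of the points $t$. Also $\|S_i\|\le\mu_1\le z-\eta$ for every $i$.

*Step 2: the ratios $b_i/(1+b_i)$ nearly coincide.* By the Sherman–Morrison formula,
$$
R_i:=(z-S_i)^{-1}=R-\frac{R\mathbf y_i\mathbf y_i^*R}{1+b_i},
\qquad
q_i:=\mathbf y_i^*R_i\mathbf y_i=\frac{b_i}{1+b_i}\in[0,1).
$$
The matrix $R-R_i$ has rank at most one, and $0\preceq R-R_i\preceq R\preceq\eta^{-1}$. Thus
$$
0\le N^{-1}\operatorname{Tr}\Sigma(R-R_i)\le(N\eta)^{-1}.
$$
Put $\tau=N^{-1}\operatorname{Tr}\Sigma R$. Since $\mathcal B_{i,z}$ does not occur and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,
$$
|\sqrt{q_i}-\sqrt\tau|\le\delta/2+(N\eta)^{-1/2}\le\delta\qquad\text{for all }i .
$$
Because $q_i<1$, it follows that
$$
\tau\le(1+\delta)^2\le4,\qquad |q_i-q_j|\le2\,|\sqrt{q_i}-\sqrt{q_j}|\le4\delta . \tag{5.3}
$$

*Step 3: from the average to the maximum.* By (5.2), (5.3) and $R\succeq0$,
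$$
\frac1N\sum_ib_i=\frac1N\operatorname{Tr}SR\le K\tau\le4K .
$$
So $b_j\le4K$ for some $j$. For every $i$, (5.3) now yields
$$
\frac1{1+b_i}=1-q_i\ge1-q_j-4\delta\ge\frac1{1+4K}-4\delta=\frac1{2+8K}.
$$
That is, $b_i\le1+8K$. $\square$

## 6. Proof of Theorems 3.1 and 3.2

### 6.1. Proof of Theorem 3.1

Multiplying $\Sigma$ by a positive number does not change $\Delta$, so we assume $\sigma_1=1$. With $z$ and $R$ as in Section 5, let $\mathbf a_i=R^{1/2}\mathbf y_i$. By (2.2),
$$
H:=R^{1/2}(\mathcal W-S)R^{1/2}=\sum_iw_i\mathbf a_i\mathbf a_i^*,
\qquad
A:=\sum_i\mathbf a_i\mathbf a_i^*=R^{1/2}SR^{1/2}.
$$
On $\Omega$, Proposition 5.1 and (5.1) give $\|\mathbf a_i\|^2=b_i\le L$ and $\|A\|\le K/\eta$.

We first show that $\theta:=\|H\|$ tends to zero in probability. Put $v_i=w_i'-\mathbb Ew_i'$. By Lemma 4.3, with probability tending to one,
$$
H=\sum_iv_i\mathbf a_i\mathbf a_i^*+\sum_i(\mathbb Ew_i')\,\mathbf a_i\mathbf a_i^* .
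$$
The second sum lies between $-CA/N$ and $CA/N$. On $\Omega$, its norm is therefore at most $C/(N\eta)\to0$.

For the first sum, the $v_i$ are independent of $U$ and satisfy $\mathbb Ev_i^2\le\mathbb E(w_i')^2$ and $\mathbb Ev_i^4\le16\,\mathbb E(w_i')^4$. Applying Lemma 4.4 conditionally on $U$, and then Lemma 4.3, we obtain
$$
\mathbb E\Big[\mathbf 1_\Omega\Big\|\sum_iv_i\mathbf a_i\mathbf a_i^*\Big\|^4\Big]
\le C\sum_i\mathbb E(w_i')^4+C\,\frac{\log^2N}{N\eta}\longrightarrow0 .
$$
Since $\mathbb P(\Omega)\to1$, Markov's inequality shows that $\theta\to0$ in probability.

Now conjugate $-\theta\preceq H\preceq\theta$ by $(z-S)^{1/2}$. This gives $-\theta(z-S)\preceq\mathcal W-S\preceq\theta(z-S)$, that is,
$$
(1+\theta)S-\theta z\preceq\mathcal W\preceq(1-\theta)S+\theta z .
$$
If $\theta\le1$, the $k$-th eigenvalues of the two outer matrices are $\mu_k-\theta(z-\mu_k)$ and $\mu_k+\theta(z-\mu_k)$. By the min–max principle and (5.1),
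$$
|\lambda_k-\mu_k|\le\theta(z-\mu_k)\le\theta(\mu_1-\mu_k+2\eta)\qquad\text{for all }k .
$$
Hence $\Delta\le2\theta$ on $\{\theta\le1\}$, which proves the theorem. $\square$

### 6.2. Proof of Theorem 3.2 and Corollary 3.3

Theorem 3.1 applies to both $\mathcal W$ and $\widetilde{\mathcal W}$, with the same matrix $S$. Let $\widetilde\Delta$ be the analogue of $\Delta$ for $\widetilde{\mathcal W}$. Since $\gamma\sigma_1<1$,
$$
\gamma N^{2/3}|\lambda_1-\tilde\lambda_1|\le(\Delta+\widetilde\Delta)\,N^{-1/3}\log^3N\longrightarrow0
$$
in probability. Theorem 4.1 and Slutsky's lemma give Corollary 3.3.

As $F_1$ is continuous, the distribution functions of $\gamma N^{2/3}(\lambda_1-\lambda_+)$ and $\gamma N^{2/3}(\tilde\lambda_1-\lambda_+)$ both converge to it uniformly. Evaluating them at $\gamma s$ gives Theorem 3.2. $\square$

**Remark 6.1.** Fix $k$. For Gaussian data, the vector $\big(\gamma N^{2/3}(\tilde\lambda_j-\lambda_+)\big)_{j\le k}$ converges to the joint Tracy–Widom law; see [8, Remark 2.6], and [10] for a detailed proof. The same then holds for $\lambda_1,\dots,\lambda_k$. Indeed, $d=\mu_1-\mu_k+\sigma_1\eta$ satisfies
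$$
d\le\tilde\lambda_1-\tilde\lambda_k+\sigma_1\eta+2\widetilde\Delta d,
$$
so $\gamma N^{2/3}d$ is bounded in probability. Consequently
$$
\gamma N^{2/3}\max_{j\le k}|\lambda_j-\tilde\lambda_j|\le(\Delta+\widetilde\Delta)\,\gamma N^{2/3}d\to0\quad\text{in probability.}
$$

## Appendix. Proof of the lemmas in Section 4

### i. Proof of Lemma 4.2

(i) Write $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Y^2/t^2}\le2\}$. Lévy's concentration inequality [15, Theorem 5.1.4] states that
$$
\|f(\mathbf u)-\mathbb Ef(\mathbf u)\|_{\psi_2}\le C\ell/\sqrt M
$$
for every $\ell$-Lipschitz function $f$ on $\mathbb S^{M-1}$, with an absolute constant $C$. Take $f(\mathbf u)=\|B^{1/2}\mathbf u\|$, for which $\ell=\|B\|^{1/2}$ and $\mathbb Ef^2=M^{-1}\operatorname{Tr}B$. Since
$$
0\le\sqrt{\mathbb Ef^2}-\mathbb Ef\le\sqrt{\operatorname{Var}f}\le C\ell/\sqrt M,
$$
we also have $\|f-\sqrt{\mathbb Ef^2}\|_{\psi_2}\le C\ell/\sqrt M$. Markov's inequality gives the claim.

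(ii) Realize $\mathbf u_i$ as $\mathbf g_i/\|\mathbf g_i\|$, where $G=(\mathbf g_1,\dots,\mathbf g_N)$ has independent standard normal entries. With probability tending to one, $\|G\|\le C(\sqrt M+\sqrt N)$ [15, Theorem 4.4.5]. By (2.3),
$$
\mathbb P\big(\min_i\|\mathbf g_i\|^2<M/2\big)\le CN/M^2\to0 .
$$
Outside these two exceptional events, $\phi\|UU^*\|\le2\|G\|^2/N\le C$. $\square$

### ii. Proof of Lemma 4.3

For $t>0$, let $h_N(t)=Nt^2\max_i\mathbb P(|w_i|\ge t)$. Then (2.1) says that $h_N(t_N)\to0$ whenever $\sqrt M\,t_N\to\infty$. This has two consequences:
$$
h_N(t)\to0\ \text{ for each fixed }t>0,\qquad \sup_{t>0}h_N(t)\le C\ \text{ for large }N .
$$
The first is immediate. If the second failed, then $h_N(t_N)\to\infty$ along a subsequence, for suitable $t_N$. Since $h_N(t)\le Nt^2$, this would force $\sqrt M\,t_N\to\infty$ along that subsequence, contradicting (2.1).

By a union bound, $\mathbb P(w_i\ne w_i'\text{ for some }i)\le h_N(1)\to0$. Since $\mathbb Ew_i=0$,
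$$
|\mathbb Ew_i'|=\mathbb E(w_i-1)_+\le\int_1^\infty\frac{h_N(t)}{Nt^2}\,dt\le\frac CN .
$$
Since $w_i\ge-1$, we have $|w_i'|=\min(|w_i|,1)$. Therefore
$$
\mathbb E(w_i')^2=\int_0^12t\,\mathbb P(|w_i|\ge t)\,dt\le\frac1N+\int_{N^{-1/2}}^1\frac{2h_N(t)}{Nt}\,dt\le\frac{C\log N}N ,
$$
and, by bounded convergence,
$$
\sum_i\mathbb E(w_i')^4=\sum_i\int_0^14t^3\,\mathbb P(|w_i|\ge t)\,dt\le\int_0^14t\,h_N(t)\,dt\to0 .\qquad\square
$$

### iii. Proof of Lemma 4.4

Put $V=\sum_iv_i\mathbf a_i\mathbf a_i^*$ and $p_{ij}=\mathbf a_i^*\mathbf a_j$, so that $|p_{ij}|\le L$. Then
$$
\|V\|^4\le\operatorname{Tr}V^4=\sum_{i,j,k,l}v_iv_jv_kv_l\,p_{ij}p_{jk}p_{kl}p_{li}.
$$
A term has mean zero if some index occurs exactly once. The terms with four equal indices contribute at most $L^4\sum_i\mathbb Ev_i^4$.

The remaining patterns are $(i,i,j,j)$, $(i,j,j,i)$ and $(i,j,i,j)$ with $i\ne j$. Their coefficients are $p_{ii}p_{jj}p_{ij}^2$ in the first two cases and $p_{ij}^4$ in the third. Each is at most $L^2p_{ij}^2$. These terms therefore contribute at most
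$$
3L^2\alpha^2\sum_{i,j}p_{ij}^2=3L^2\alpha^2\sum_i\mathbf a_i^*A\mathbf a_i\le3L^3\alpha^2N\|A\| .\qquad\square
$$
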